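\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lv}{\mathrm{lv}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{An Inverse-Ackermann Threshold for Approximating Small-World Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In small-world network design one is given a network, a distribution over source--target pairs and a budget of shortcut edges. The shortcuts must be placed so that greedy forwarding takes few hops on average. Karbasi, Ioannidis and Massouli\'e proved that this is NP-hard on Kleinberg's grid and left its approximability open.

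We settle the question for Kleinberg's budget of $n$ shortcuts on the $D$-dimensional grid with $n$ nodes. Unless $\mathrm{P}=\mathrm{NP}$, the best approximation ratio achievable in polynomial time is $\Theta(\alpha(n)^{1/(D+1)})$, where $\alpha$ is the inverse Ackermann function. In the plane it is the cube root of $\alpha(n)$. We also show that the optimal cost for the worst demand is $\Theta(\alpha(n))$ hops, and that a single network attains this bound for all demands. Finally, if the algorithm may use $\epsilon n$ additional shortcuts, the best ratio is $\Theta(\epsilon^{-1/D})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{his} paper is about adding long-range links to a network so that greedy routing becomes fast. Under greedy routing, a message always moves to the neighbor closest to its target. On a grid this rule never fails, but it is slow. Kleinberg \cite{kleinberg} showed that $n$ random shortcuts, one for each node, bring the expected number of hops down to $O(\log^2 n)$. The same rule is used in peer-to-peer overlays and in graph-based similarity search.

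A designer who knows the traffic should be able to do better. Karbasi, Ioannidis and Massouli\'e \cite{kim} formulated this task as \emph{small-world network design} (SWND): given a demand over source--target pairs and a budget $\beta$, choose $\beta$ shortcuts that minimize the average number of greedy hops. They proved that SWND is NP-hard on the two-dimensional grid. They then studied a restricted version, with one shortcut per node, and bounded its cost in terms of the distribution of the targets. Approximation algorithms for SWND itself were left as an open problem.

We solve this problem on grids of every fixed dimension $D$. For a budget of $n$ shortcuts we prove the following.
\begin{itemize}
\item It is NP-hard to approximate SWND within a factor $o(\alpha(n)^{1/(D+1)})$. In particular there is no constant-factor approximation, even on a line, unless $\mathrm{P}=\mathrm{NP}$.
\item A deterministic polynomial-time algorithm achieves the ratio $O(\alpha(n)^{1/(D+1)})$.
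\item There is a choice of shortcuts under which every message arrives in $O(\alpha(n))$ greedy hops. For some demands no choice does better.
\item With $\epsilon n$ additional shortcuts the best ratio is $\Theta(\epsilon^{-1/D})$.
\end{itemize}
We also show that, if the budget may be much smaller than $n$, the trivial ratio $O(n^{1/D})$ cannot be improved by any polynomial factor.

We know of no other natural optimization problem whose approximation threshold is of inverse-Ackermann type. The exponent comes from a trade between two uses of the budget. Bringing all long-distance messages within $W$ steps of their targets takes about $n/W^D$ shortcuts. Withdrawing this many shortcuts from short-distance traffic costs about $\alpha(n)/W^D$ hops per message. The two losses balance at $W=\alpha(n)^{1/(D+1)}$, and we show that an efficient algorithm must incur one of them. These are statements about asymptotic complexity, as $\alpha(n)\le4$ for every network that can be built.

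Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:def} and~\ref{sec:problem} fix notation and state the problem. The main results are in Section~\ref{sec:main}, the algorithm is in Section~\ref{sec:algorithm}, and the proofs are in Section~\ref{sec:analysis}. Section~\ref{sec:extensions} treats other budgets, and Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}

Most work on navigable small worlds gives each node a bounded number of shortcuts. Kleinberg's bound is optimal among uniform and isotropic link distributions \cite{dw}, while deterministic constructions achieve $O(\log n)$ hops on grids \cite{flammini}. For a target distribution $\mu$ with entropy $H$, max-entropy $H_{\max}$ and doubling constant $c$, the links of \cite{kim} give $6c^3HH_{\max}$ hops in any metric space. With bounded degrees, a counting argument shows that most pairs need $\Omega(\log n)$ hops. Uneven degrees help: in geometric inhomogeneous random graphs, a greedy rule that takes node weights into account needs $O(\log\log n)$ hops \cite{bringmann}. SWND limits only the total number of shortcuts, and our networks use this freedom.

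Approximation algorithms are known for adding edges to minimize the average \emph{shortest-path} distance \cite{meyerson}. Demand-aware networks of bounded degree have been studied under the same objective \cite{avin,figiel}. There, a new edge never makes a route longer. Under greedy forwarding it can, because it may divert a message from a good route. For greedy routing, the complexity of finding sparse networks in which all messages arrive is studied in \cite{khanna,lenzner}, where the objective is the number of edges.

Inverse-Ackermann trade-offs between size and hop count go back to work on partial sums \cite{yao,alon} and were later obtained for spanners \cite{chan,kahalon}. In those settings the route is chosen by the designer. Our backbone network follows this line of work, with the added requirement that the greedy rule find the short route by itself. Our hard short-distance demand uses a recursion of the kind found in the lower bounds of Tarjan \cite{tarjan} and of Chazelle and Rosenberg \cite{chazelle}. We need a sharp form, in which \emph{every} missing edge costs $\Omega(\alpha(n))$ hops. Our algorithm uses the shifting technique of \cite{hochbaum,baker}.

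The closest precedent that we know for a very slowly growing threshold is asymmetric $k$-center, whose best approximation ratio is $\Theta(\log^* n)$ under a standard complexity assumption \cite{panigrahy,chuzhoy}.

\section{Definitions and Notation}\label{sec:def}

\subsection{The Grid}
The set of nodes is $\Nn=\{0,\dots,m-1\}^D$, and $n=m^D$. The distance is $d(x,y)=\|x-y\|_1$. Nodes at distance one are joined in both directions by \emph{local} edges. Any other directed edge is a \emph{shortcut}. An edge $(x,y)$ has \emph{tail} $x$, \emph{head} $y$, \emph{vector} $y-x$ and \emph{length} $d(x,y)$. Its \emph{gain} for a target $t$ is $d(x,t)-d(y,t)$. We write $e_1$ for the first unit vector, and call a line parallel to $e_1$ a \emph{row}.

The dimension $D\ge1$ is fixed, and hidden constants may depend on it. We call an integer \emph{large} if it exceeds a suitable constant. Logarithms are binary.

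\subsection{The Inverse Ackermann Function}
Write $f^{(r)}$ for the $r$-fold iterate of $f$. As in \cite{clrs}, let
\[
A_0(x)=x+1,\qquad A_{k+1}(x)=A_k^{(x+1)}(x),\qquad \alpha(n)=\min\{k:A_k(1)\ge n\}.
\]
We often write $\alpha$ for $\alpha(n)$. For $x\ge 1$ the function $A_k(x)$ increases in both arguments. Also $A_2(x)\ge2^x$ and $A_{k+1}(1)=A_k(A_k(1))$. Hence, for large $n$,
\begin{equation}\label{eq:ack}
A_3(\log^*n)\ge n,\qquad \alpha(n)=O(\log^*n),\qquad \alpha(n^2)\le\alpha(n)+1 .
\end{equation}

\section{Problem Statement}\label{sec:problem}

Let $S$ be a set of shortcuts. Under \emph{greedy forwarding}, a message with target $t$ moves to the out-neighbor closest to $t$, over a local edge or an edge of $S$, until it reaches $t$. Ties go to the lexicographically smallest node. The tie rule matters only in the analysis of our approximation algorithm. Some local edge always has gain one, so every hop has gain at least one. We write $C_S(s,t)$ for the number of hops from $s$ to $t$.

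A \emph{demand} is a probability distribution $\lambda$ over ordered pairs of distinct nodes. The problem of \cite{kim}, on the grid, is the following.
\begin{quote}
\textsc{SWND}: Given the grid, a rational demand $\lambda$ and an integer $\beta$, find a set $S$ of at most $\beta$ shortcuts that minimizes
\[\bar C_S=\sum_{s,t}\lambda(s,t)\,C_S(s,t).\]
\end{quote}
The nodes are listed in the input, so running times are measured against $n$ and the encoding of $\lambda$. We denote the minimum by $\OPT(\beta)$. It is at least one. A random $S$ is also permitted in \cite{kim}, where it is observed that this does not change the minimum.

\section{Main Results}\label{sec:main}

We begin with the negative result.

\begin{theorem}\label{th:hard}
There is a constant $c>0$ such that it is NP-hard to distinguish instances with $\OPT(n)\le3$ from instances with $\OPT(n)\ge c\,\alpha(n)^{1/(D+1)}$.
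\end{theorem}

The proof, in Section~\ref{sec:proofhard}, makes two demands compete for one budget. One encodes a formula and needs extra shortcuts when the formula is unsatisfiable. The other loses $\Omega(\alpha)$ hops for every shortcut taken from it. The next theorem shows that the bound is tight.

\begin{theorem}\label{th:approx}
Fix $\gamma>0$. There is a deterministic polynomial-time algorithm that, for every demand and every $\beta\ge\gamma n$, returns a set $S$ of at most $\beta$ shortcuts with
\[\bar C_S=O\big(\OPT(\beta)+\alpha(n)^{1/(D+1)}\big).\]
\end{theorem}

The proof is in Section~\ref{sec:proofapprox}. The unbounded term is additive, so the ratio is constant whenever the optimum is at least $\alpha^{1/(D+1)}$. Our third theorem, proved in Section~\ref{sec:proofworst}, determines how large the optimum can be.

\begin{theorem}\label{th:worst}
Fix $\gamma\in(0,1]$ and let $\gamma n\le\beta\le n/\gamma$. There is a set $S$ of at most $\beta$ shortcuts with $C_S(s,t)=O(\alpha(n))$ for all $s,t$. There is also a demand with $\OPT(\beta)=\Omega(\alpha(n))$.
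\end{theorem}

The upper bound involves neither the entropy nor the doubling constant of the demand. It does not bound the number of comparisons made along a route, because some nodes have high degree.

\section{Design Algorithm}\label{sec:algorithm}

The algorithm builds a sparse backbone that can deliver any message. It spends the rest of the budget inside very small blocks, each of which is optimized by exhaustive search. We assume that $n$ is large, since grids of bounded size can be solved exactly.

\subsection{The Backbone}
The parameters are powers of two $2\le W\le g$ and a shift $z\in\{1,\dots,g\}$. Put $g_j=2^jg$, $j_0=\log^*n$ and $\rho=g_{j_0}$, and assume $\rho\le m$. Whenever we discuss the backbone we add $z$ to all coordinates, so that they range over $J=\{z,\dots,z+m-1\}\subseteq[1,2m]$.

\paragraph{A tree of scales}
We define trees $T_h(\ell)$ of height $h$ whose vertices are numbered consecutively in preorder, starting from $\ell$. The tree $T_0(\ell)$ is a single vertex. For $h\ge1$, the root of $T_h(\ell)$ has $\ell+1$ subtrees, each of the form $T_{h-1}(\ell')$ with $\ell'$ the next unused number. By induction, $T_h(\ell)$ contains every integer in $[\ell,A_h(\ell))$.

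Let $T$ have root $0$ and two subtrees: $T_\alpha(1)$ restricted to the numbers below $j_0$, and $T_3(j_0)$ restricted to the numbers below $n$. By \eqref{eq:ack}, its vertices are $0,\dots,n-1$, in preorder. Vertex $\ell$ has at most $\ell+2$ children. Every vertex has depth at most $\alpha+1$, and every vertex $j\ge j_0$ has depth at most $4$. Let $p(j)$ be the parent of $j$, and set $g_{p(0)}=W$ by convention.

\paragraph{One coordinate}
Let $F$ be the undirected graph on the multiples of $W$ in $J$ with the following edges. For each $j\ge0$, a multiple $x$ of $g_j$ is joined to a multiple $y$ of $g_{p(j)}$ whenever $0<|x-y|\le g_j$. We say that this edge has \emph{scale} $j$ and \emph{upper end} $x$. The multiples of $g$ are the \emph{major} vertices.

\paragraph{Hubs and gates}
A \emph{hub} is a node whose coordinates are all vertices of $F$, at least one of them major. A hub $x$ has a shortcut to every $y\neq x$ such that each $y_i$ is equal or adjacent in $F$ to $x_i$.

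Let $G$ be any set of nodes that are not hubs. We call them \emph{gates}. For both $u=g$ and $u=\rho$, a gate has an edge to every node within distance $4Du$ whose coordinates are all multiples of $u$. The shortcuts of the hubs and the gates form the \emph{backbone}.

\begin{lemma}\label{lem:backbone}
The backbone has $O(|G|+n/W^D)$ shortcuts. Add to it any shortcuts whose tails are neither hubs nor gates. Then a message at a hub or a gate arrives in $O(\alpha+g)$ hops. A message at a gate whose distance from the target is at least $3D\rho$ arrives in $O(W)$ hops.
\end{lemma}

The proof is in Section~\ref{sec:proofapprox}.

\subsection{Blocks and Plans}
The algorithm takes $g$ to be the power of two in $[\alpha,2\alpha)$, and it requires $W^D\le g$. For $i\in\{1,\dots,\alpha\}$ let
\[R=\rho\,\alpha^{5i},\qquad \Pi=\alpha^4R,\qquad \kappa=D!.\]
Given a shift $\zeta\in\{0,\dots,\Pi-1\}$, a node $x$ belongs to the \emph{wall} if $(x_j+\zeta)\bmod\Pi<\kappa$ for some $j$. The remaining nodes form boxes, which we call \emph{blocks}. For a block $Q$, let $\bar Q$ be the set of nodes within $\ell_\infty$-distance $\kappa$ of $Q$. Then $\bar Q\setminus Q$ lies in the wall. The block is \emph{inner} if all points of $\mathbb{Z}^D$ within this distance belong to the grid, and \emph{outer} otherwise. By \eqref{eq:ack} we have $\Pi=(\log n)^{o(1)}$, so
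\begin{equation}\label{eq:tiny}
|\bar Q|^2\le\log n.
\end{equation}

A \emph{plan} for $Q$ marks at most $\lceil|Q|/\alpha\rceil$ of its nodes. It also chooses a set $S_Q$ of shortcuts with tails in $Q$ and heads in $\bar Q$, where no tail is marked or is a hub. Hubs, wall nodes and marked nodes are called \emph{stops}. Given plans for all blocks, we take as gates the stops that are not hubs. The resulting network consists of the backbone and the sets $S_Q$.

There are $O(n/\alpha)$ gates. The outer blocks contain $O(\Pi m^{D-1})$ nodes, so their plans contain $O(n/\alpha)$ shortcuts. Hence, for a constant $c_0$, the total number of shortcuts is at most
\begin{equation}\label{eq:count}
\sum_{Q\text{ inner}}|S_Q|+c_0\,n/W^D .
\end{equation}

To \emph{score} a pair $(s,t)$, run greedy forwarding until the message is at $t$ or at a stop. The score is the number of hops plus a penalty. The penalty is $0$ at $t$, it is $W$ at a gate whose distance from $t$ is at least $3D\rho$, and it is $\alpha$ otherwise. By Lemma~\ref{lem:backbone}, the true cost of a pair is at most a constant times its score. The score depends only on the plan of the block containing $s$, and on no plan if $s$ is in the wall.

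\subsection{Choosing the Plans}
Algorithm~\ref{alg:design} minimizes the average score exactly. By \eqref{eq:tiny} a block has at most $n^2$ plans, so the running time is polynomial.

\begin{algorithm}[ht]
\caption{Network Design}\label{alg:design}
\begin{algorithmic}[1]
\REQUIRE demand $\lambda$, parameter $W$, inner budget $\beta'$.
\FOR{every choice of $i$, $\zeta$ and $z$}
\STATE For each block $Q$ and each value of $|S_Q|$, find the plan that minimizes the $\lambda$-weighted score of the pairs with source in $Q$.
\STATE By the knapsack dynamic program, choose one plan per block so that the average score is minimal subject to $\sum_{Q\text{ inner}}|S_Q|\le\beta'$.
\ENDFOR
\STATE Return the network with the smallest average score.
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{th:hard}}\label{sec:proofhard}

We first construct short-distance pairs that cannot share shortcuts cheaply.

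\begin{lemma}\label{lem:short}
Let $n$ be large and $k=\lfloor(\alpha-7)/2\rfloor$. One can construct in polynomial time a set $P$ of at least $kn/4$ pairs with the following properties. Under any set $S$ of shortcuts, their greedy paths stay in the region $x_1<m/3$, and every $P_1\subseteq P$ satisfies
\[\sum_{(s,t)\in P_1}C_S(s,t)\ge k\,(|P_1|-|S|).\]
\end{lemma}

\begin{IEEEproof}
Build a forest of $k$ trees, with all leaves at depth $k$. Number its vertices consecutively in preorder, starting from $k$. An internal vertex $i$ has $b(i)=(2\cdot4^i)^D$ children, one for each residue class of $\mathbb{Z}^D$ modulo $2\cdot4^i$.

We bound the numbers that occur. Let $E_h(i)$ be the first number after a subtree of height $h$ with root $i$. Then $E_0(i)=i+1$ and $E_h(i)=E_{h-1}^{(b(i))}(i+1)$. Since $k$ is large, $b(i)\le A_3(i)$ for $i\ge k$. Suppose that $E_{h-1}\le A_r$ on $[k,\infty)$, where $r\ge3$. With $y=A_{r+1}(i)\ge\max\{i,b(i)\}$ we get
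\[E_h(i)\le A_r^{(b(i)+1)}(i)\le A_r^{(y+1)}(y)=A_{r+1}(A_{r+1}(i))\le A_{r+2}(i).\]
Thus $E_k\le A_{2k+3}$, and all numbers are less than $A_{2k+4}(k)\le A_{2k+5}(1)=:L$. Moreover,
\[n>A_{2k+6}(1)\ge A_3(L)\ge(16\cdot4^L)^D,\]
so $4^L<m/16$.

Take one of the $k$ trees and a node $t$ with $t_1\le m/4$. Let $i_0$ be the root, and let $i_{h+1}$ be the child of $i_h$ that corresponds to the residue class of $t$. Put the pair $(t+4^{i_k}e_1,\,t)$ in $P$. This gives at least $kn/4$ distinct pairs. Their paths stay within distance $m/16$ of their targets, and hence in the stated region.

Fix a pair and $h\in\{0,\dots,k-1\}$. Its \emph{$h$-th crossing} is the first hop that ends at distance less than $4^{i_h}$ from $t$. Call the crossing \emph{fast} if it starts at distance at least $4^{i_{h+1}}$. Otherwise it starts at a distance in $[4^{i_h},4^{i_{h+1}})$, so crossings that are not fast are distinct hops. Therefore $C_S(s,t)$ is at least $k$ minus the number of indices $h$ with a fast crossing.

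It remains to show that a fast crossing is a shortcut and that, for each $h$, a shortcut is the fast $h$-th crossing of at most one pair. Let $[a,a']$ be the range of numbers in the subtree of $i_{h+1}$. The length of a fast $h$-th crossing lies between $4^{i_{h+1}}-4^{i_h}$ and $4^{i_k}+4^{i_h}$, and hence in the open interval $(4^a/2,\,2\cdot4^{a'})$. In particular it exceeds one. These intervals are disjoint for distinct vertices of depth $h+1$.

Two pairs that share a fast $h$-th crossing therefore have the same $i_{h+1}$. They belong to the same tree, and their targets are congruent modulo $2\cdot4^{i_h}$. Both targets are at distance less than $4^{i_h}$ from the head of the shortcut. So the targets coincide, and so do the pairs.
\end{IEEEproof}

The long-distance pairs encode a formula. In a 3SAT-5 formula every clause has three distinct variables and every variable occurs in five clauses. By \cite{feige}, there is an $\eta>0$ for which it is NP-hard to distinguish satisfiable 3SAT-5 formulas from \emph{$\eta$-unsatisfiable} ones, in which every assignment violates at least an $\eta$ fraction of the clauses. Taking disjoint copies, we may assume that the number $N$ of clauses is large.

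\begin{lemma}\label{lem:formula}
There is a constant $\delta>0$ for which the following holds. Given such a formula and an integer $W\ge1$, one can construct, in time polynomial in $N$ and $W$, a grid with $n=\Theta(NW^D)$, a set $P_2$ of at most $70N$ pairs, and an integer $\beta_2\le n/2$. The greedy paths of $P_2$ always stay in the region $x_1>m/3$, and:
\begin{enumerate}
\item[(i)] If the formula is satisfiable, some set of at most $\beta_2$ shortcuts with tails in this region serves every pair of $P_2$ in at most four hops.
\item[(ii)] If it is $\eta$-unsatisfiable and $|S|\le\beta_2+\delta N/2$, then more than $\delta N$ pairs of $P_2$ need more than $W$ hops.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{An allocation problem.}
Let the set $\Oo$ of \emph{owners} consist of the variables and the clauses. Let $\Bb$ contain one \emph{token} for each occurrence of a variable in a clause. A \emph{request} $r$ consists of an owner $o(r)$ and a set $B(r)$ of tokens. Each clause makes one request, with its three tokens. Each variable makes one request $\{b,b'\}$ for every positive occurrence $b$ and negative occurrence $b'$ of that variable. Let $\Rr$ be the set of requests. Then $|\Rr|\le5N$, $|\Bb|=3N$ and $|\Oo|\le2N$. A token lies in at most five requests, and an owner makes at most six.

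A partial map $\pi:\Bb\to\Oo$ \emph{meets} $r$ if $\pi(b)=o(r)$ for some $b\in B(r)$. Given a satisfying assignment, we meet all requests by giving each true occurrence to its clause and each false occurrence to its variable.

Conversely, given $\pi$, set a variable to true exactly when one of its positive occurrences is given to its clause. Suppose that a clause's request is met by a token $b$, and that all requests of the variable of $b$ are met. If $b$ is positive, the variable is true. If $b$ is negative, all positive occurrences are given to the variable, which is therefore false. In both cases the clause is satisfied. So an unmet request accounts for at most five violated clauses. For an $\eta$-unsatisfiable formula, every $\pi$ leaves at least $\eta N/5$ requests unmet.

\emph{Layout.}
Put
\[\delta=\eta/35000,\quad U=\lceil70/\delta\rceil W,\quad \sigma=\lceil(5N)^{1/D}\rceil,\quad \Lambda=3DU\sigma,\quad m=300\Lambda.\]
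A \emph{slot} is a point of $3U\cdot\{0,\dots,\sigma-1\}^D$. Within each of $\Rr$, $\Bb$ and $\Oo$, give the elements distinct slots. \emph{Layer $\theta$} is the cube $[0,3U\sigma)^D$ translated by $(150+\theta)\Lambda e_1$. The distance between nodes of layers $\theta$ and $\theta'$ differs from $|\theta-\theta'|\Lambda$ by at most $\Lambda$. We name the following nodes, each placed at the translated slot of its first index.
\begin{center}
\begin{tabular}{|l|ccccccc|}
\hline
Layer & 0 & 10 & 12 & 20 & 22 & 30 & 32\\
\hline
Node & $s_r$ & $t_r$ & $f_{r,b}$ & $t_b$ & $f_b$ & $t_o$ & $f_o$\\
\hline
\end{tabular}
\end{center}
Here $r\in\Rr$, $b\in\Bb$ and $o\in\Oo$. The node $f_{r,b}$ exists only for $b\in B(r)$, and the at most three such nodes of a request are offset by $0$, $Ue_1$ and $2Ue_1$. We call the $s$-nodes \emph{senders}, the $t$-nodes \emph{receivers} and the $f$-nodes \emph{forks}. A fork is in the same row as its \emph{own} receiver, the one with the same first index. Each of the $\sigma^{D-1}$ rows that contain slots also has an \emph{end node}, the first node of that row in layer $40$.

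The set $P_2$ consists of the following pairs:
\begin{itemize}
\item from each fork to its own receiver, and to the end node of its row;
\item from each $f_{r,b}$ to $t_b$;
\item from each $s_r$ to $t_r$, and to $t_{o(r)}$.
\end{itemize}
There are at most $20N$ forks, so $|P_2|\le70N$. Each pair has length at most $31\Lambda$, so its path stays in $x_1>m/3$. Let $\beta_0$ be the number of senders plus twice the number of forks, and let $\beta_2=\beta_0+\sigma^{D-1}$. For large $N$ we have $\beta_2\le\beta_0+\delta N/2\le n/2$.

\emph{Proof of (i).}
Let $\pi$ be a total map that meets all requests. Fix one end node $w$ and link it to all other end nodes. Link each fork to its own receiver, and add the shortcuts
\[f_{r,b}\to f_b,\qquad f_b\to f_{\pi(b)},\qquad f_o\to w.\]
Link each $s_r$ to one $f_{r,b}$ with $\pi(b)=o(r)$. This uses at most $\beta_2$ shortcuts. Each sender and fork now has exactly one shortcut to a later layer. By the distance estimate for layers, greedy forwarding takes this shortcut for every receiver or end node in a later layer. Hence all pairs are served in at most four hops. For instance, the route from $s_r$ to $t_{o(r)}$ is $s_r\to f_{r,b}\to f_b\to f_{o(r)}\to t_{o(r)}$.

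\emph{Proof of (ii).}
Suppose that $|S|\le\beta_0+\delta N$ and that at most $\delta N$ pairs need more than $W$ hops. We construct a map $\pi$ that meets almost all requests.

Cut the grid into cubic \emph{cells} of side $U$, with a uniformly random shift. The named nodes lie in distinct cells. A local edge joins two different cells with probability $1/U$. We can therefore fix a shift for which all but $2\delta N$ pairs are \emph{good}, meaning that their paths change cells only by shortcuts.

Write the vector of a shortcut as $(v_1,v_\perp)$. Call the shortcut \emph{rightward} if $v_1>\|v_\perp\|_1$, and \emph{leftward} if $-v_1>\|v_\perp\|_1$. A rightward shortcut has negative gain for every target whose first coordinate is at most that of its tail. The symmetric statement holds for leftward shortcuts.

A good message from a fork to its end node walks along the row until it takes its first shortcut. This shortcut has its tail in the fork's cell, and its gain is at most $v_1-\|v_\perp\|_1$, so it is rightward. In the same way, a good message from a fork to its own receiver yields a leftward shortcut with tail in that cell.

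Give a cell the \emph{quota} $2$ if it contains a fork, $1$ if it contains a sender, and $0$ otherwise. The quotas sum to $\beta_0$. If all pairs starting in a cell are good, the number of shortcuts with tails in it is at least its quota. If in addition equality holds, call the cell \emph{regular}. The cells in which some pair that is not good starts have total quota at most $4\delta N$. So their shortcuts, together with the excess over quota in all other cells, number at most $5\delta N$. Hence at most $15\delta N$ shortcuts have tails in irregular cells.

The receivers form three groups $\Gg\in\{\Rr,\Bb,\Oo\}$, in this order from left to right. A good message for a receiver in $\Gg$ has only one way to leave a regular sender or fork cell. At a sender it is the only shortcut, and at a fork it is the shortcut pointing toward $\Gg$. Starting from any cell $X$, follow these shortcuts for as long as the current cell is a regular sender or fork cell. If this \emph{$\Gg$-route} ends in the cell of a receiver of $\Gg$, denote that receiver by $\tau_\Gg(X)$. Otherwise $\tau_\Gg(X)$ is undefined.

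Call a receiver \emph{tainted} if its cell is irregular, or if it equals $\tau_\Gg(X)$ for a cell $X$ that contains the head of a shortcut from an irregular cell. There are at most $60\delta N$ tainted receivers. A good message for an untainted receiver visits only regular cells. Indeed, after its last irregular cell it would follow a $\Gg$-route, because it cannot leave a regular cell of quota zero, and this would taint the receiver. So if such a message starts in $X$, its receiver is $\tau_\Gg(X)$.

Consider the regular cells of the forks in layers $12$ and $22$. Call one \emph{honest} if the receivers to which its fork sends messages are untainted, and \emph{dishonest} otherwise. Identifying forks with their cells, the honest ones satisfy
\begin{equation}\label{eq:honest}
\tau_\Rr(f_{r,b})=t_r,\qquad\tau_\Bb(f_{r,b})=t_b,\qquad\tau_\Bb(f_b)=t_b .
\end{equation}
At most six forks send messages to any receiver, so there are at most $360\delta N$ dishonest cells. Call a receiver \emph{spoiled} if it is tainted, or if it equals $\tau_\Gg(X)$ for a dishonest $X$. At most $1140\delta N$ receivers are spoiled.

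We use the following \emph{splitting rule}. Suppose that $\tau_\Gg(X)=t$ and $\tau_{\Gg'}(X)=t'$, where $\Gg\ne\Gg'$ and at least one of $t,t'$ is not spoiled. The two routes end in different cells, so they separate at a regular fork cell $Y$ lying between the two groups. Then $\tau_\Gg(Y)=t$ and $\tau_{\Gg'}(Y)=t'$, and hence $Y$ is honest.

Define $\pi(b)=o$ whenever $\tau_\Oo(f_b)=t_o$. Let $r$ be a request such that both pairs starting at $s_r$ are good and neither $t_r$ nor $t_{o(r)}$ is spoiled. The splitting rule gives an honest $Y$ with $\tau_\Rr(Y)=t_r$ and $\tau_\Oo(Y)=t_{o(r)}$. By \eqref{eq:honest}, $\tau_\Bb(Y)=t_b$ for some token $b$.

Apply the rule to $Y$ and the groups $\Rr,\Bb$. It gives an honest fork in layer $12$, which by \eqref{eq:honest} is $f_{r,b}$. So $b\in B(r)$. Now apply the rule to $Y$ and the groups $\Bb,\Oo$. It gives an honest fork in layer $22$, which must be $f_b$. So $\pi(b)=o(r)$, and $\pi$ meets $r$.

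The number of unmet requests is therefore at most $2\delta N+6\cdot1140\,\delta N<\eta N/5$. This is impossible for an $\eta$-unsatisfiable formula.
\end{IEEEproof}

We now combine the two constructions. On the grid of Lemma~\ref{lem:formula}, choose a set $P_1$ of exactly $n-\beta_2$ pairs from Lemma~\ref{lem:short}. Let $\lambda$ spread half of its mass uniformly on $P_1$ and half uniformly on $P_2$.

If the formula is satisfiable, give each pair of $P_1$ a direct shortcut and serve $P_2$ as in (i). This shows that $\OPT(n)\le(1+4)/2<3$.

Suppose that it is $\eta$-unsatisfiable, and let $|S|\le n+\delta N/4$. Let $S_1$ and $S_2$ consist of the shortcuts with tails in $x_1<m/3$ and $x_1>m/3$ respectively. The paths of $P_1$ depend only on $S_1$, and those of $P_2$ only on $S_2$. If $|S_2|\le\beta_2+\delta N/2$, then (ii) gives $\bar C_S\ge\delta W/140$. Otherwise $|S_1|\le|P_1|-\delta N/4$, and Lemma~\ref{lem:short} gives $\bar C_S\ge k\delta N/(8n)$. Thus
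\begin{equation}\label{eq:gap}
\bar C_S=\Omega\big(\min\{W,\ \alpha(n)/W^D\}\big)\qquad\text{whenever }|S|\le n+\delta N/4 .
\end{equation}
Take $W=\lceil\alpha(N)^{1/(D+1)}\rceil$. Then $N\le n\le N^2$, so $\alpha(N)\le\alpha(n)\le\alpha(N)+1$. The reduction is polynomial, and \eqref{eq:gap} proves the theorem.

\subsection{Proof of Theorem~\ref{th:approx}}\label{sec:proofapprox}

We start with the backbone, one coordinate at a time. Fix $\tau\in J$. A \emph{step} in $F$ moves from $x$ to a vertex closest to $\tau$ among $x$ and its neighbors, with ties broken arbitrarily.

\begin{lemma}\label{lem:line}
Start at a major vertex. While the distance to $\tau$ is at least $W$, the current vertex is major and the next step gains at least $W$. The distance is less than $W$ after $2\alpha+3$ steps, and after nine steps if the start is a multiple of $\rho$.
\end{lemma}

\begin{IEEEproof}
For a major vertex $x$, let its \emph{level} $\lv(x)$ be the largest $j$ such that $g_j$ divides $x$. Say that $x$ \emph{covers} $\tau$ if $|x-\tau|<g_{\lv(x)}$. By symmetry, we assume $x\le\tau$ when analyzing a step from $x$.

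\emph{Ascent.} Suppose that $x$ does not cover $\tau$. Let $w$ be the major vertex of highest level in $[x,\tau]$. It is unique and it covers $\tau$, so $\lv(w)>\lv(x)$. On the path in $T$ from the root to $\lv(w)$, let $j$ be the first vertex exceeding $\lv(x)$. Since $p(j)\le\lv(x)$, the first multiple $y$ of $g_j$ after $x$ is a neighbor of $x$. As $y\le w\le\tau$, the step ends at some $y'\ge y$.

If $y'>y$, then $y'-x>g_{\lv(x)}$. So $y'$ is the upper end of the edge, at some scale $j'$, and no multiple of $g_{j'}$ lies strictly between $x$ and $y'$. In particular $j'>j$. If $y'\ge\tau$, then $y'$ covers $\tau$. If $y'<\tau$, then $\lv(w)\ge j'$, and so $y'\le w$.

In every case $\lv(y')\ge j$, and either $y'$ covers $\tau$ or $w$ is unchanged. Hence a covering vertex is reached in a number of steps at most the depth of $\lv(w)$.

\emph{Descent.} Suppose that $x$ covers $\tau$. The integers $0\le j\le\lv(x)$ with $|x-\tau|<g_j$ form a nonempty interval $I(x)=[a,\lv(x)]$. If $a=0$, the edges of scale $0$ bring the distance below $W$ in one step.

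Otherwise let $b=\min\{p(j):j\in I(x)\}$, so that $b\le a-1$. The interval $[x+g_{a-1},\,x+g_a]$ contains $\tau$. We claim that the neighbors of $x$ in this interval are exactly its multiples of $g_b$ that lie in $J$. All of these are neighbors, by the choice of $b$. Conversely, an edge from $x$ to a vertex $y$ of the interval has scale $j\ge a-1$. If $y$ is its upper end, then $g_j$ divides $y$. If $x$ is its upper end, then either $j\in I(x)$ or $y=x+g_{a-1}$. In each case $g_b$ divides $y$.

The step therefore ends at a multiple $y$ of $g_b$ with $|y-\tau|<g_b$. So $y$ covers $\tau$ and $b\in I(y)$. Since $b$ has a child in $I(x)$ and $T$ is numbered in preorder, all vertices strictly between $b$ and $a$ descend from $b$. Every $j\in I(x)$ has its parent in $[b,j)$, so by induction all of $I(x)$ descends from $b$. Thus the least depth of a vertex of $I(\cdot)$ decreases at each step, until $a=0$.

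Ascent and descent take at most $\alpha+1$ steps each, and there is one final step. Levels increase during the ascent, so from a start of level at least $j_0$ each phase takes at most four steps. Finally, a major vertex $x$ is adjacent to $x\pm W$ whenever these lie in $J$, which gives the bound on the gain.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:backbone}]
The graph $F$ has at most $4m/g_{p(j)}$ edges of scale $j$. Its total number of edges is thus at most
\[\frac{4m}{W}+\frac{4m}{g}\sum_{\ell\ge0}(\ell+2)2^{-\ell}=O(m/W).\]
So the hubs have $O(n/W^D)$ shortcuts in all. Each gate has $O(1)$.

The distance $d$ is a sum over coordinates. Hence, at a hub where a step in some coordinate gains at least two, greedy forwarding takes a shortcut and makes a step in every coordinate.

Let the message start at a hub. Call a coordinate \emph{far} if it differs from that of the target by at least $g$. A step in a far coordinate gains at least $W\ge2$, and it ends at a major vertex if the coordinate is still far. From a major vertex this follows from Lemma~\ref{lem:line}. Any other vertex has only major neighbors, one of which lies between it and the target coordinate. So the message is at a hub for as long as some coordinate is far. By Lemma~\ref{lem:line}, none is far after $2\alpha+4$ hops. At most $Dg$ hops then remain.

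Suppose that all coordinates of the starting hub are multiples of $\rho$. Then a coordinate stays major while it differs from that of the target by at least $W$. So all differences are below $W$ after nine hops, and at most $DW$ hops remain.

Now let $x$ be a gate, let $u\in\{g,\rho\}$, and suppose that $d(x,t)\ge3Du$. Take a node at distance $3Du$ from $x$ on a shortest path to $t$, and round its coordinates to the nearest multiples of $u$ in $J$. This gives a shortcut of $x$ with gain at least $2Du$. For $u=g$, it follows that the message moves to a hub. For $u=\rho$ the gain exceeds $4Dg$, so all coordinates of that hub are multiples of $\rho$. If $d(x,t)<3Dg$, there is nothing to prove.
\end{IEEEproof}

The next task is to confine an optimal network to the blocks. Each long shortcut must be replaced by a \emph{single} shortcut to the wall that attracts the same long-distance messages. For an integer $M\ge1$, say that two vectors have the same \emph{$M$-type} if, for every $a\in\{-1,0,1\}^D$, their inner products with $a$ are equal, or both at least $M$, or both at most $-M$.

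\begin{lemma}\label{lem:ray}
Let $v\in\mathbb{Z}^D$ with $\|v\|_\infty>\kappa M$. There are integer vectors $v_0$ and $\xi\ne0$, with $\|v_0\|_\infty\le\kappa(M+D)$ and $\|\xi\|_\infty\le\kappa$, such that $v_0+r\xi$ has the $M$-type of $v$ for all integers $r\ge0$.
\end{lemma}

\begin{IEEEproof}
We use the standard decomposition of a polyhedron \cite{schrijver}. The real vectors with the $M$-type of $v$ form a polyhedron that contains no line. Its constraints have coefficients in $\{-1,0,1\}$ and right-hand sides of absolute value at most $M$. By Cramer's rule, its vertices have $\ell_\infty$-norm at most $\kappa M$, and its extreme rays have integer generators of $\ell_\infty$-norm at most $\kappa$. By Carath\'eodory's theorem, $v=y+\sum_l\theta_l\xi_l$, where $y$ is a convex combination of vertices, $\theta_l>0$, and the sum involves at most $D$ generators. The sum is nonempty because $\|v\|_\infty>\kappa M$. Take $v_0=v-\sum_l\lfloor\theta_l\rfloor\xi_l$ and $\xi=\xi_1$.
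\end{IEEEproof}

\begin{lemma}\label{lem:plans}
Let $S^*$ be any set of shortcuts.
\begin{enumerate}
\item[(a)] Some choice of $i,\zeta,z$ and of plans uses at most $|S^*|$ shortcuts in inner blocks and has average score $O(\bar C_{S^*}+W)$.
\item[(b)] For every integer $q\ge1$, some choice uses at most $(1-1/q)|S^*|+\log n$ shortcuts in inner blocks and has average score $O(\bar C_{S^*}+W+\alpha/q)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We choose the plans at random so that the bound on the number of shortcuts always holds, and then bound the expected score. Choose $i$ and $\zeta$ uniformly, and put $M=\alpha^2R$. An edge is \emph{short} if its length is at most $R$, and \emph{long} if its length exceeds $\alpha^5R$.

\emph{Draft plans.} In an outer block $Q$, link every node to all of $\bar Q$. In an inner block $Q$, only the nodes $x$ at distance more than $\alpha^3R$ from the wall receive shortcuts. Such a node keeps its short edges from $S^*$, and drops those that are neither short nor long. Each long edge, with vector $v$, is replaced as follows. Take $v_0$ and $\xi$ from Lemma~\ref{lem:ray}. Since $\|v_0\|_1\le\alpha^3R$, we have $x+v_0\in Q$. Link $x$ to the first point $x+v_0+r\xi$ outside $Q$. This point is a wall node of $\bar Q$, and the new edge has the $M$-type of $v$.

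For (b), also divide the inner blocks into $q$ classes, adding each block in turn to the class with the fewest shortcuts. By \eqref{eq:tiny}, the class totals differ by at most $\log n$. Delete all shortcuts of one class, chosen uniformly. This gives the stated count.

\emph{Final plans.} Independently of the above, choose $z$ uniformly, and mark a uniformly random set of $\lceil|Q|/\alpha\rceil$ nodes in each inner block $Q$. Delete the shortcuts whose tails are marked or are hubs. A given node is marked or is a hub with probability at most $(D+2)/\alpha$.

Fix a pair $(s,t)$. Its \emph{draft run} is its greedy path under the draft plans, up to $t$ or the wall. The path that is scored is the initial part of this run, up to the first stop. In an outer block the run has one hop. In an inner block its nodes are distinct, so in expectation at most $\alpha$ hops precede the first mark. Thus, conditional on any draft plans, the expected score is $O(\alpha)$.

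Let $h=C_{S^*}(s,t)$. We show that the expected score is $O(h+W)$, plus $O(\alpha/q)$ in case (b). This is clear if $h>\alpha$, so let $h\le\alpha$. Consider three events:
\begin{enumerate}
\item The length of a hop of the $S^*$-path, or one of the numbers $|t_j-s_j|$, lies in $(R,\alpha^5R]$.
\item The node $s$ is within distance $2\alpha^3R$ of the wall.
\item In case (b), the block of $s$ belongs to the deleted class.
\end{enumerate}
The intervals $(R,\alpha^5R]$ are disjoint for distinct $i$. So the probabilities of these events are at most $(h+D)/\alpha$, $O(1/\alpha)$ and $1/q$, and their contribution is within the claimed bound.

Suppose that none of them occurs. We claim that the draft run has at most $h$ hops, and ends at $t$ or at a wall node whose distance from $t$ is at least $3D\rho$. This claim finishes the proof. Indeed, the score is then at most $h+W$ unless a node of the run is marked or is a hub. That has probability $O(h/\alpha)$ and adds $O(\alpha)$ to the score.

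To prove the claim, suppose first that $|t_j-s_j|\le R$ for all $j$. Then $t$ is in the block of $s$, which settles the case of an outer block. In an inner block, the $S^*$-path stays within distance $2DR$ of $s$. All its hops are short and have been kept, and edges to the wall have negative gain. So the draft run is the $S^*$-path.

Otherwise $d(s,t)>\alpha^5R$. If $Q$ is the block of $s$, then all of $\bar Q$ is at distance at least $3D\rho$ from $t$. This again settles the case of an outer block, so let $Q$ be inner. Since $h\le\alpha$, the $S^*$-path has a long hop. Let the first one have tail $x$ and vector $v$. Up to $x$ the path stays within distance $\alpha R$ of $s$, so its hops have been kept. The draft run therefore follows it to $x$, unless it takes an edge to the wall earlier. It suffices to show that at $x$ the replacement $v'$ of $v$ is preferred to every short edge, local edges included.

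Put $u=t-x$. Each coordinate of $u$ is either \emph{small}, with $|u_j|\le2\alpha R$, or \emph{large}, with $|u_j|\ge\Pi\ge\|v'\|_\infty$. The gain of $v$ is
\[\Delta(v)=\sum_j\big(|u_j|-|u_j-v_j|\big).\]
For a large coordinate the term is at most $\sgn(u_j)v_j$, and the corresponding bound for $v'$ is an equality. For a small coordinate the term equals $|u_j|+\varepsilon_ju_j-\varepsilon_jv_j$, where $\varepsilon_j=\sgn(v_j-u_j)$. This sign is the same for $v'$, because $|u_j|<M$. Hence there are $a\in\{-1,0,1\}^D$ and $0\le\omega\le4D\alpha R<M$ such that
\[1\le\Delta(v)\le\langle a,v\rangle+\omega,\qquad\Delta(v')=\langle a,v'\rangle+\omega.\]
In particular $\langle a,v\rangle>-M$. As the $M$-types agree, either $\Delta(v')\ge M>R$ or $\Delta(v')\ge\Delta(v)$.

In the first case $v'$ gains more than any short edge. In the second case, note that $v$ and $v'$ compare in the same way, coordinate by coordinate, with any short vector. So $v'$ also wins every tie with a short edge that $v$ won. This proves the claim.
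\end{IEEEproof}

To complete the proof of the theorem, let $W$ be the least power of two that is at least $\alpha^{1/(D+1)}$. For large $n$ we have $W\ge2$ and $W^D\le g$. Run Algorithm~\ref{alg:design} with $\beta'=\beta-c_0n/W^D$. By \eqref{eq:count}, it returns at most $\beta$ shortcuts.

Let $S^*$ be optimal and put $q=\lfloor\gamma W^D/(2c_0)\rfloor$, which is positive for large $n$. Then $\beta/q\ge2c_0n/W^D$, so $(1-1/q)\beta+\log n\le\beta'$. The plans of Lemma~\ref{lem:plans}(b) are therefore feasible. Since $\alpha/q=O(W)$, the network returned has average score $O(\OPT(\beta)+W)$, and its cost obeys the same bound.

\subsection{Proof of Theorem~\ref{th:worst}}\label{sec:proofworst}

We may assume that $n$ is large. For the upper bound, take the backbone with $W=g$ and any shift. Let the gates be all nodes that have a major coordinate and are not hubs. There are $O(n/g)$ shortcuts, which is at most $\gamma n$ for a suitable constant $g$. Local hops move each coordinate monotonically, so a message reaches its target, a gate or a hub within $Dg$ hops. By Lemma~\ref{lem:backbone}, it then needs $O(\alpha)$ more.

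For the lower bound, take the uniform demand on $2\beta\le kn/4$ pairs from Lemma~\ref{lem:short}. Any $\beta$ shortcuts leave an average cost of at least $k/2=\Omega(\alpha)$.

\section{Extensions}\label{sec:extensions}

We consider two changes to the budget. The first lets the algorithm overspend slightly. The second allows budgets far below $n$.

\subsection{Design With Additional Shortcuts}

\begin{theorem}\label{th:extra}
Fix $\epsilon\in(0,1]$. For every demand and every $\beta$, one can find in polynomial time at most $\beta+\epsilon n$ shortcuts of cost $O(\OPT(\beta)+\epsilon^{-1/D})$. Conversely, for small $\epsilon$ it is NP-hard to distinguish $\OPT(n)\le3$ from $\OPT(\lfloor n+\epsilon n\rfloor)=\Omega(\epsilon^{-1/D})$. The constants in these cost bounds depend only on $D$.
\end{theorem}

\begin{IEEEproof}
Run Algorithm~\ref{alg:design} with $\beta'=\beta$ and with the least power of two $W\ge2$ such that $c_0/W^D\le\epsilon$. For large $n$ we have $W^D\le g$. The first statement follows from \eqref{eq:count} and Lemma~\ref{lem:plans}(a).

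In the reduction of Section~\ref{sec:proofhard} we have $n=\Theta(NW^D)$. So there is a constant $W=\Theta(\epsilon^{-1/D})$ for which $\epsilon n\le\delta N/4$. For large $N$ we have $\alpha(n)\ge W^{D+1}$, and \eqref{eq:gap} gives the second statement.
\end{IEEEproof}

\subsection{Design With Few Shortcuts}

Adding no shortcuts gives cost at most $Dn^{1/D}$. Without a lower bound on the budget, little more can be guaranteed.

\begin{theorem}\label{th:few}
For every $\epsilon>0$, it is NP-hard to approximate SWND with arbitrary budgets within a factor $n^{1/D-\epsilon}$.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:formula} with $W=N^r$ for a large constant $r$. Use the uniform demand on $P_2$ and the budget $\beta_2$. The optimum is at most $4$ in the satisfiable case and at least $\delta W/70$ in the other, and $W=\Theta(n^{r/(rD+1)})$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

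We have determined, up to constant factors, the approximability and the worst-case cost of small-world network design on grids with a budget of $n$ shortcuts. Both are governed by the inverse Ackermann function.

Our upper bounds use the product structure of the grid, and we do not know whether they extend to all graphs of bounded doubling dimension. They also rely on nodes of high degree. The approximability of the version with one shortcut per node, which \cite{kim} relates to content search through comparisons, is not settled by our results.

\end{document}
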